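# The missing factor in self-normalized PAC-Bayesian inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract**

Wang, Shen, Miao, Chen and Xu proved self-normalized PAC-Bayesian inequalities for conditionally symmetric variables and for square integrable martingales. At a fixed time $n$ and with confidence term $s$, these fail with probability at most $e^{-s}$. This is sharp for those classes. We show that when the observations are also independent, the largest failure probability over all sample sizes, hypothesis spaces and priors is
$$\frac{1+o(1)}{\sqrt{2\pi e}}\,\frac{e^{-s}}{s},\qquad s\to\infty .$$
For independent, centered, square integrable observations, the same upper bound holds with the regularization parameter chosen from the data, provided $s$ is large compared with $\ln\ln n$. We also give integral tests for the time-uniform inequalities with priors that depend on $n$.

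**MSC:** 60E15; 60G42; 60G50

**Keywords:** PAC-Bayesian inequality; self-normalized sum; method of mixtures; missing factor; integral test

## 1 Introduction

This paper asks how far the self-normalized PAC-Bayesian inequalities of Wang *et al.* [1] can be improved. Extending work of Seldin *et al.* [2], these authors integrated the supermartingales of de la Peña [3] and Delyon [4] against a Gaussian density, as in [5]. They then averaged over a prior and applied Markov's inequality. Haddouche and Guedj [6] and Chugg *et al.* [7] later showed that Ville's inequality makes the union bound over time unnecessary for a fixed prior. Rodríguez-Gálvez *et al.* [8] optimized the free parameter in the martingale bound of [1] at a logarithmic cost in $n$, and Chen *et al.* [9] obtained scale-free bounds of order $\ln n$ for one dyadic martingale. These works do not improve on Markov's bound $1/t$ for the probability that the mixture exceeds $t$.

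Such improvements are the subject of Talagrand's convolution conjecture [10], which predicts the order $1/(t\sqrt{\ln t})$ for certain mixtures of product densities. Eldan and Lee [11] and Lehec [12] settled the Gaussian case, and Gozlan *et al.* [13] gave the sharp bound for log-convex densities. After work of Chen [14], the Boolean case was proved by Lu *et al.* [15] and by Shaposhnikov [16]; see Marsh [17] for finite state spaces. The results closest to ours concern averages over the noise level on the Boolean cube. Talagrand [10] bounded the tail of an averaged noise operator by $C\ln\ln t/(t\ln t)$, and Lemma 4 of [14] gives the order $1/(t\ln t)$ for the average of the tail probabilities.

We prove that for independent observations the mixtures of [1] have worst-case tail of order exactly $1/(t\ln t)$, and we find the constant. The sample space and the hypothesis space are arbitrary, the variables may be unbounded, and in the symmetric case they need no moments. The worst case turns out to be a single hypothesis with an almost Gaussian sum, where the computation goes back to Edwards *et al.* [18]. Section 2 contains the statements and Section 3 the proofs.

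## 2 Main results

Let $\mathbb H$ be a measurable space, and let $X_k(h)$, $k\ge1$, $h\in\mathbb H$, be jointly measurable and adapted to a filtration $(\mathcal F_k)$. Put $M_n(h)=\sum_{k\le n}X_k(h)$ and $[M]_n(h)=\sum_{k\le n}X_k(h)^2$. The two cases of [1] are as follows.

* **(S)** Each $X_k(h)$ is symmetric given $\mathcal F_{k-1}$, and $V_n(h)=[M]_n(h)$.
* **(M)** Each $M_n(h)$ is a square integrable martingale with predictable variation $\langle M\rangle_n(h)$, and $V_n(h)=\frac13[M]_n(h)+\frac23\langle M\rangle_n(h)$.

Let $\mu_1,\mu_2,\dots$ be nonrandom priors on $\mathbb H$. For $y>0$, define
$$\phi_{n,y}(h)=\ln\frac{y}{\sqrt{V_n(h)+y^2}}+\frac{M_n(h)^2}{2(V_n(h)+y^2)},\qquad \Delta_n(y)=\sup_\rho\big\{\mathbb E_{\rho}\phi_{n,y}-\mathrm{KL}(\rho\parallel\mu_n)\big\}.$$
Thus $\Delta_n(y)\le s$ means that the PAC-Bayesian inequality with confidence term $s$ holds for every posterior $\rho$. Since $\phi_{n,y}\le 3n/2$, the variational formula for relative entropy [19] gives
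$$\Delta_n(y)=\ln\mathbb E_{\mu_n}e^{\phi_{n,y}}.\tag{2.1}$$

**Theorem 2.1** (Wang *et al.* [1], Theorems 2.3 and 2.5 and their proofs) *Assume* (S) *or* (M), *and fix $y>0$. Then $\mathbb P(\Delta_n(y)>s)\le e^{-s}$. Hence, with probability at least $1-\delta/2$,*
$$\Delta_n(y)\le 2\ln(n+1)+\ln\frac2\delta\quad\text{for all }n.$$

We first treat a fixed $n$ and then all $n$ together. In the statements, $C$ denotes an absolute constant. All our examples have $[M]_n=\langle M\rangle_n$ and satisfy both (S) and (M).

### 2.1 Conditionally symmetric random variables and martingales

Without further assumptions, the bound $e^{-s}$ cannot be lowered. This is a discrete form of the familiar sharpness of Ville's inequality, and we record it for comparison.

**Theorem 2.2** *Fix $y>0$. For $0<s\le n^{1/4}$ there is an example with one hypothesis such that*
$$\mathbb P(\Delta_n(y)>s)\ge(1-o(1))e^{-s}$$
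*as $n\to\infty$, uniformly in $s$.*

### 2.2 Independent random variables

We say that *the observations are independent* if $X_k(h)=x_k(h,Z_k)$, where the functions $x_k$ are measurable, the random elements $Z_k$ are independent, and $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$. The dependence between different hypotheses is unrestricted. The next theorem is our main result.

**Theorem 2.3** *Fix $y>0$.*

(i) *Assume* (S) *or* (M), *with independent observations. For all $n\ge1$ and $s\ge1$,*
$$\mathbb P(\Delta_n(y)>s)\le\frac{1+Cs^{-1/10}}{\sqrt{2\pi e}}\,\frac{e^{-s}}{s}.$$

(ii) *For $n\ge s^4$ there is an i.i.d. example with one hypothesis such that*
$$\mathbb P(\Delta_n(y)>s)=\frac{1+o(1)}{\sqrt{2\pi e}}\,\frac{e^{-s}}{s}$$
*as $s\to\infty$, uniformly in $n$.*

**Remark 2.1** For independent observations at a fixed time, the smallest confidence term that always guarantees failure probability at most $\delta$ is therefore
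$$\ln\frac1\delta-\ln\ln\frac1\delta-\frac12\ln(2\pi e)+o(1),\qquad\delta\to0.$$
The factor $1/s$ is due to the Gaussian mixture. For a fixed $\lambda$, the central limit theorem already gives examples in which $\lambda M_n-\lambda^2V_n/2>s$ with probability of order $e^{-s}/\sqrt s$. We have not tried to make $C$ numerically useful.

The proof of Theorem 2.1 requires $y$ to be chosen in advance. Suppose instead that it is optimized after seeing the data, separately for each $h$. Substituting $r=y^2/(V_n+y^2)$ and maximizing over $r$ gives
$$\phi_n^*(h):=\sup_{y>0}\phi_{n,y}(h)=I\Big(\frac{M_n(h)^2}{V_n(h)}\Big),\qquad I(v)=\frac{v-1-\ln v}{2}\,\mathbf 1_{\{v>1\}},$$
with the convention $0/0=0$. Put
$$\Delta_n^*=\sup_\rho\big\{\mathbb E_\rho\phi_n^*-\mathrm{KL}(\rho\parallel\mu_n)\big\}=\ln\mathbb E_{\mu_n}e^{\phi_n^*}.$$
Clearly $\Delta_n^*\ge\sup_y\Delta_n(y)$.

**Theorem 2.4**

(i) *For every $\gamma>0$ there is a constant $C_\gamma$ with the following property. Assume* (M), *with independent observations. If $s\ge C_\gamma\ln\ln(16n)$, then*
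$$\mathbb P(\Delta_n^*>s)\le\frac{1+\gamma}{\sqrt{2\pi e}}\,\frac{e^{-s}}{s}.$$

(ii) *For all large $n$ there is an i.i.d. example with $\mathbb P(\Delta_n^*>\ln\ln n-C)\ge1/2$.*

So in the range of (i) the optimization costs nothing even in the leading constant, and the order $\ln\ln n$ of that range cannot be lowered.

**Remark 2.2** Part (i) also holds in case (S) if $X_k(h)=\varepsilon_kY_k(h)$, where the $\varepsilon_k$ are independent symmetric signs that are independent of the whole array $(Y_k(h))$. Indeed, given this array we are in case (M) with $[M]_n=\langle M\rangle_n$. We do not claim (i) when each $X_k(h)$ is only assumed symmetric separately.

### 2.3 Inequalities for all times

**Theorem 2.5** *Fix $y>0$ and numbers $s_n\ge1$. Consider either the class of all sequences satisfying* (S) *or* (M), *and put $\vartheta=0$, or its subclass with independent observations, and put $\vartheta=1$.*

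(i) *For every sequence in the class and all priors $(\mu_n)$,*
$$\mathbb P\big(\Delta_n(y)>s_n\text{ for some }n\big)\le C\sum_{n\ge1}s_n^{-\vartheta}e^{-s_n}.$$
*In case* (M) *with independent observations, the bound with $\vartheta=1$ also holds for $\Delta_n^*$, provided $s_n\ge C\ln\ln(16n)$ for all $n$.*

(ii) *If the series diverges, then there are a sequence in the class and priors $(\mu_n)$ such that $\limsup_n(\Delta_n(y)-s_n)=\infty$ almost surely. For $\vartheta=1$ the observations can be taken i.i.d.*

**Remark 2.3** Let $\gamma>0$. Up to an additive constant depending on $\gamma$ and a modification for small $n$, the term $2\ln(n+1)$ in Theorem 2.1 can be replaced by $\ln n+(1+\gamma)\ln\ln n$. For independent observations it can be replaced by $\ln n+(1+\gamma)\ln\ln\ln n$. Both statements are false for $\gamma=0$. The counterexamples use the freedom, allowed in [1, 2], to change the prior with $n$. For a fixed prior and a fixed $y$, no term depending on $n$ is needed [6, 7].

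## 3 The proofs of main results

We begin with three lemmas. The first is a tail bound for mixtures of product densities. The other two show that it applies to (2.1). The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $B$ in Lemma 3.1 and are absolute elsewhere.

**Lemma 3.1** *Let $Z=(Z_1,\dots,Z_n)$ have independent coordinates. Let $A\ge1$, $B\ge2$, and let $\nu$ be a measure on a space $\Theta$ with $\nu(\Theta)\le A$. Let $p_k=p_k(\theta,Z_k)$, $r_k=r_k(\theta,Z_k)$ and $\kappa_k=\kappa_k(\theta)\ge0$ be measurable, and put $g_k=p_k-1$ and $\kappa=\sum_k\kappa_k$. Assume that*

(a) *for every $\theta$, we have $B^{-1}\le p_k\le B$, $|r_k|\le B$, $\mathbb Eg_k=\mathbb Er_k=0$ and $\mathbb E(g_k^4+r_k^2)\le B\kappa_k$;*

(b) $\int(\kappa+\kappa^2)\,d\nu\le B$;

(c) *for every measurable $\psi=\psi(Z)$ with values in $[0,1]$,*
$$\int\mathbb E\Big[\psi\sum_k(g_k-r_k)\prod_{j\ne k}p_j\Big]d\nu\le1.$$

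*Put $L=\int\prod_kp_k\,d\nu$. There are $\eta_0,C>0$, depending only on $B$, such that*
$$\mathbb P(L>e^s)\le(1+C\eta)\frac{e^{-s}}{2s}\qquad\text{whenever }0<\eta\le\eta_0\text{ and }s\ge\eta^{-10}(1+\ln A).$$

**Remark 3.1** The stopped martingale $U$ below is the one used by Shaposhnikov [16] on the Boolean cube. It is a discrete form of the stopped drift in [11, 12]. Here we show that $U$ and its quadratic variations are close to $2\ln t$ where $L$ is near $t$. We then correlate $U$ with $\min(L/t,1)^2$ and use (c) to bound the Dirichlet energy of $\min(L/t,1)$.

*Proof* Adding to $\nu$ an atom at which $p_k=1$ and $r_k=\kappa_k=0$ only increases $L$. So we may assume $\nu(\Theta)=A$. Throughout, $\eta_0$ is taken small enough in terms of $B$.

Fix $\sigma\ge\frac13\eta^{-10}(1+\ln A)$, and put
$$t=e^\sigma,\qquad \ell=\min(L/t,1),\qquad \zeta=t\ell^2/L=e^{-|\ln L-\sigma|},$$
$$\beta=\beta(\sigma)=t\,\mathbb E\ell^2,\qquad \omega=\eta(1+\sigma\beta).$$
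The lower bound on $\sigma$ implies
$$\ln(AB)\le\eta\sigma,\qquad Ae^{-\eta^2\sigma}\le\eta^2,\qquad \eta^{-4}\sqrt\beta\le\eta\sqrt{3\sigma\beta}\le\omega.\tag{3.1}$$

For a function $Y$ of $(\theta,Z)$, write $Q[Y]=\int\mathbb E[Y\prod_kp_k]\,d\nu$. Then $Q/A$ is a probability measure. If $Y$ depends only on $Z$, then $Q[Y]=\mathbb E[LY]$. In particular, $Q[\zeta]=\beta$. Let $\mathcal F_k=\sigma(Z_1,\dots,Z_k)$ and $L_k=\mathbb E[L\mid\mathcal F_k]$, so that $L_0=A$. Under $Q/A$, the conditional law of $\theta$ given $\mathcal F_k$ is
$$\pi_k(d\theta)=L_k^{-1}\prod_{j\le k}p_j\,\nu(d\theta).$$

Two quantities will control the errors:
$$\Lambda=\sum_k(g_k^4+r_k^2+\kappa_k),\qquad K=\sum_k\int\kappa_k\,d\pi_{k-1}.$$
Under $Q/A$ and given $\theta$, the variables $g_k^4+r_k^2$ are independent, are bounded by $C$, and have means at most $C\kappa_k$. Hence $Q[\Lambda^2]\le C$ by (b). The $k$th partial sum $K_k$ of $K$ is $\mathcal F_{k-1}$-measurable, so
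$$Q[K^2]\le2\sum_kQ[K_k\kappa_k]\le2Q[K\kappa].$$
Thus $Q[K^2]\le4\int\kappa^2d\nu\le C$. Since $\zeta^2\le\zeta$, the Cauchy-Schwarz inequality gives
$$Q[\zeta\Lambda]+Q[\zeta K]\le C\sqrt\beta.\tag{3.2}$$

*Step 1: a stopped martingale.* Let $T$ be the first $k$ with $L_k>t$, and let $T=n$ if there is no such $k$. Put
$$u_k=\mathbf 1_{\{k\le T\}}\Big(\frac{L_k}{L_{k-1}}-1\Big)=\mathbf 1_{\{k\le T\}}\int g_k\,d\pi_{k-1},\qquad v_k=\mathbb E[u_k^2\mid\mathcal F_{k-1}].$$
Let $U=\sum u_k$, $[U]=\sum u_k^2$, $\langle U\rangle=\sum v_k$, and
$$D=|U-2\sigma|+|[U]-2\sigma|+|\langle U\rangle-2\sigma|.$$
We claim that
$$t\,\mathbb E[\ell^2D]=Q[\zeta D]\le C\omega.\tag{3.3}$$

We have $B^{-1}\le1+u_k\le B$ and $\mathbb E[u_k\mid\mathcal F_{k-1}]=0$. By Jensen's inequality, $\sum_k\mathbb E[u_k^4\mid\mathcal F_{k-1}]\le BK$. Take
$$F_1(u)=u,\qquad F_2(u)=u^2,\qquad F_3(u)=2\ln(1+u),$$
and let $\Sigma_i=\sum_kF_i(u_k)$. Then $\Sigma_1=U$, $\Sigma_2=[U]$ and $\Sigma_3=2\ln(L_T/A)$. Under $Q/A$, the conditional mean of $F_i(u_k)$ given $\mathcal F_{k-1}$ is
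$$\mathbb E[(1+u_k)F_i(u_k)\mid\mathcal F_{k-1}]=v_k+O\big(\mathbb E[|u_k|^3\mid\mathcal F_{k-1}]\big).$$
Let $N_i$ be $\Sigma_i$ minus the sum of these conditional means. Since $|u|^3\le\eta u^2+u^4/\eta$,
$$|\Sigma_i-\langle U\rangle|\le|N_i|+C\eta\langle U\rangle+CK/\eta.$$

Under $Q/A$, the variable $N_i$ is a sum of martingale differences that are bounded by $C$ and have conditional variances at most $Cv_k$. Hence $Q[\exp(\pm\eta N_i-C\eta^2\langle U\rangle)]\le A$. With this same constant $C$, put
$$Y=\sum_{i=1}^3\big(|N_i|-C\eta\langle U\rangle-\eta\sigma\big)_+ .$$
The inequality $x_+\le\eta^{-1}e^{\eta x}$ and (3.1) give $Q[Y]\le6\eta^{-1}Ae^{-\eta^2\sigma}\le6\eta$. Moreover,
$$|\Sigma_i-\langle U\rangle|\le C\big(\eta\langle U\rangle+\eta\sigma+Y+K/\eta\big),\qquad i=1,2,3.\tag{3.4}$$

By the definition of $T$, we have $\min(L,t)\le L_T\le Bt$. Therefore
$$\Sigma_3\le4\sigma,\qquad|\Sigma_3-2\sigma|\le2\eta\sigma+2(\sigma-\ln L)_+.$$
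For small $\eta_0$, the case $i=3$ of (3.4) now gives $\langle U\rangle\le C(\sigma+Y+K/\eta)$. Substituting this back into (3.4), we find
$$D\le C\big(\eta\sigma+Y+K/\eta+(\sigma-\ln L)_+\big).$$
Finally, $\zeta\,(\sigma-\ln L)_+\le\eta\sigma\zeta+e^{-\eta\sigma/2}$, because $xe^{-x}\le e^{-x/2}$. Claim (3.3) follows from (3.1) and (3.2).

*Step 2: the energy of $\ell$.* A superscript $(k)$ means that $Z_k$ has been replaced by an independent copy. Note that $B^{-2}\le L^{(k)}/L\le B^2$. Define
$$\mathcal E=\frac t2\sum_k\mathbb E(\ell-\ell^{(k)})^2,\qquad R_k=\int r_k\prod_{j\ne k}p_j\,d\nu.$$
Since $t\ell$ is a nondecreasing 1-Lipschitz function of $L$, exchangeability and (c) give
$$\mathcal E\le\frac12\sum_k\mathbb E\big[(\ell-\ell^{(k)})(L-L^{(k)})\big]=\sum_k\mathbb E\Big[\ell\int g_k\prod_{j\ne k}p_j\,d\nu\Big]\le1+\sum_k\mathbb E[\ell R_k].$$

The variable $\ell^{(k)}$ does not involve $Z_k$, so $\mathbb E[\ell^{(k)}R_k]=0$. We may therefore replace $\ell$ by $\ell-\ell^{(k)}$ in the last sum. If $\ell\ne\ell^{(k)}$, then $L<B^2t$, and so $L/t\le B^4\zeta$. Also $R_k^2\le B^2L\int r_k^2\prod_jp_j\,d\nu$. By the Cauchy-Schwarz inequality and (3.2),
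$$\sum_k\mathbb E[(\ell-\ell^{(k)})R_k]\le C\sqrt{\mathcal E\,Q[\zeta\Lambda]}\le\eta\mathcal E+C\eta^{-1}\sqrt\beta.$$
As $\mathcal E$ is finite, it follows that
$$\mathcal E\le1+C\omega.\tag{3.5}$$

*Step 3: the correlation of $\ell^2$ and $U$.* Since $\{k\le T\}\in\mathcal F_{k-1}$, we have
$$\mathbb E[u_k^{(k)}\mid Z]=0,\qquad\mathbb E[(u_k-u_k^{(k)})^2\mid Z]=u_k^2+v_k.$$
Exchangeability and the inequality $2ab\le a^2+b^2$ give
$$\begin{aligned}t\,\mathbb E[\ell^2U]&=\frac t2\sum_k\mathbb E\big[(\ell^2-(\ell^{(k)})^2)(u_k-u_k^{(k)})\big]\\&\le\mathcal E+\frac t2\sum_k\mathbb E\big[\max(\ell,\ell^{(k)})^2(u_k-u_k^{(k)})^2\,\mathbf 1_{\{\ell\ne\ell^{(k)}\}}\big].\end{aligned}$$

Put $J_k=|\ln(L^{(k)}/L)|\le2\ln B$. Then $\ell^{(k)}\le e^{J_k}\ell$. If $J_k\le\eta$ and $\ell\ne\ell^{(k)}$, then $L\le e^\eta t$. So the last integrand is at most
$$e^{2\eta}\ell^2(u_k-u_k^{(k)})^2\,\mathbf 1_{\{L\le e^\eta t\}}+C\eta^{-4}\ell^2J_k^4.$$
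We have $L^{(k)}/L-1=\int(g_k^{(k)}-g_k)p_k^{-1}\,d\pi_n$, so Jensen's inequality gives $\sum_k\mathbb E[J_k^4\mid Z]\le C\int\Lambda\,d\pi_n$. Consequently,
$$t\,\mathbb E[\ell^2U]\le\mathcal E+e^{2\eta}\,t\,\mathbb E\Big[\ell^2\,\frac{[U]+\langle U\rangle}{2}\,\mathbf 1_{\{L\le e^\eta t\}}\Big]+C\eta^{-4}Q[\zeta\Lambda].$$

By (3.3), we can replace each of $U$, $[U]$ and $\langle U\rangle$ by $2\sigma$ at a cost of $C\omega$. Using (3.1), (3.2) and (3.5) as well, we obtain
$$2\sigma\beta\le1+2\sigma e^{2\eta}\big(\beta-t\,\mathbb P(L>e^\eta t)\big)+C\omega.$$
Since $(e^{2\eta}-1)\sigma\beta\le C\omega$, this yields
$$2\sigma t\,\mathbb P(L>e^\eta t)\le1+C\eta\big(1+\sigma\beta(\sigma)\big).\tag{3.6}$$

*Step 4: removing $\beta$.* Put $q(x)=e^x\,\mathbb P(L>e^x)$. By Markov's inequality, $q\le A$. Hence
$$q^*=\sup_{x\le s}q(x)e^{-(s-x)/2}$$
is finite. For $\sigma\le s$,
$$\beta(\sigma)=2\int_0^\infty e^{-z}q(\sigma-z)\,dz\le4q^*e^{(s-\sigma)/2}.$$
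For $s/2\le x\le s$, apply (3.6) with $\sigma=x-\eta\ge s/3$. Since $e^{x/2}/x$ is increasing for $x\ge2$,
$$q(x)e^{-(s-x)/2}\le\frac{1+C\eta}{2x}e^{-(s-x)/2}+C\eta q^*\le\frac{1+C\eta}{2s}+C\eta q^*.$$
For $x<s/2$, the left side is at most $Ae^{-s/4}\le1/(2s)$. We take the supremum over $x$ and absorb the term $C\eta q^*$. This gives $q(s)\le q^*\le(1+C\eta)/(2s)$. □

We next study one factor of the exponential supermartingales. Let $X$ be either symmetric (case (S)) or centered and square integrable (case (M)). For $\lambda>0$, put $x=\lambda X$. Set $b=1$ and $\tau=0$ in case (S), and $b=3$ and $\tau=\mathbb Ex^2/3$ in case (M). Define
$$\xi=\max(-b,\min(x,b)),\qquad f(x)=e^{\xi-\xi^2/(2b)},$$
$$\alpha=\mathbb Ef(x),\qquad p=f(x)/\alpha,\qquad\kappa=\tau-\ln\alpha.$$
The function $x-x^2/(2b)$ increases up to $b$ and decreases afterwards. Therefore
$$e^{x-x^2/(2b)-\tau}\le e^{-\kappa}p.\tag{3.7}$$

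A dot denotes the derivative in $\ln\lambda$. We set $f'(-b)=0$. Since $xf'(x)$ is bounded, the quantities $f(x)$, $\alpha$ and $p$ are Lipschitz in $\ln\lambda$ with an absolute constant. As versions of their derivatives we use
$$\dot f=xf'(x),\qquad\dot\alpha=\mathbb E\dot f,\qquad\dot p=(\dot f-p\dot\alpha)/\alpha.$$

**Lemma 3.2** *Put $g=p-1$ and $r=g-\dot p$. Then*
$$e^{-6}\le p\le e^6,\qquad|r|\le C,\qquad\mathbb Eg=\mathbb Er=0,\qquad\mathbb E(g^4+r^2)\le C\kappa.$$
*Moreover, $\kappa$ is nonnegative and nondecreasing in $\lambda$. In case* (M), *$\dot\kappa\ge c\kappa$.*

*Proof* The first three assertions follow from the definitions, since $e^{-9/2}\le f\le e^{3/2}$. Put $\chi=\dot f-(f-1)$. Taylor's formula gives $|f-1|\le C|\xi|$ and $|\chi|\le C\xi^2$. In particular, $|\alpha-1|+\|g\|_4\le C\|\xi\|_4$. A direct calculation shows that
$$\alpha r=(\alpha-1)g-\chi+p\,\mathbb E\chi.$$
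Hence $\mathbb E(g^4+r^2)\le C\,\mathbb E\xi^4$. It remains to prove that $\kappa\ge c\,\mathbb E\xi^4$, and to prove the statements on the growth of $\kappa$.

In case (S), we have $\alpha=\mathbb E[e^{-\xi^2/2}\cosh\xi]$. The function $e^{-u^2/2}\cosh u$ decreases in $|u|$ and is at most $1-cu^4$ on $[-1,1]$. Both claims follow.

In case (M), put $d(x)=1+x+x^2/3-f(x)$. We have $d(0)=d'(0)=d''(0)=0$ and
$$d'''(x)=\frac{x(3-x)(6-x)}{27}f(x),\qquad|x|<3.$$
So $d$ is convex on $[-3,3]$ and satisfies $d(x)\ge cx^4$ there. For $|x|\ge3$, we have $d(x)\ge d(\xi)$ and $xd'(x)-d(x)=x^2/3-1+f(x)>0$. Thus
$$xd'(x)\ge d(x)\ge c\xi^4\quad\text{for all }x.$$
With $\bar d=\mathbb Ed(x)$, we obtain $\alpha=1+\tau-\bar d$, $\dot\alpha\le2\tau-\bar d$, and
$$\kappa=\bar d+(\alpha-1-\ln\alpha)\ge c\,\mathbb E\xi^4.$$

Suppose that $\tau\le2/5$. Then $\bar d\le7/5$, so the last identity gives $\kappa\le C(\tau^2+\bar d)$. On the other hand,
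$$\alpha\dot\kappa=2\tau\alpha-\dot\alpha\ge2\tau^2+(1-2\tau)\bar d\ge(\tau^2+\bar d)/5.$$
Suppose instead that $\tau>2/5$. Since $\dot f\le\frac34f$, we have $\dot\kappa\ge2\tau-\frac34\ge\tau/8$, while $\kappa\le\tau+\frac92\le C\tau$. In both situations $\dot\kappa\ge c\kappa$. □

Now assume that the observations are independent. Let $\Theta=\mathbb H\times\{-1,1\}\times(0,\infty)$. For $\theta=(h,\iota,\lambda)$, let $p_k$, $r_k$ and $\kappa_k$ be the quantities above for $X=\iota X_k(h)$. From here on, $\kappa=\sum_{k\le n}\kappa_k$. Given a measurable weight $w(h,\lambda)\in[0,1]$, put
$$\nu(d\theta)=w(h,\lambda)\,e^{-\kappa(\theta)}\,\mu_n(dh)\,\mathrm{Unif}(d\iota)\,\frac{d\lambda}{\lambda}.$$

**Lemma 3.3** *Suppose that $\nu$ is finite and that every set $\{\lambda:w(h,\lambda)>a\}$ is an interval. Then conditions* (a) *and* (c) *of Lemma* 3.1 *hold with an absolute constant $B$, and*
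$$\mathbb E_{\mu_n}\int_0^\infty w(h,\lambda)\cosh(\lambda M_n(h))\,e^{-\lambda^2V_n(h)/2}\,\frac{d\lambda}{\lambda}\le L.\tag{3.8}$$

*Proof* Condition (a) is Lemma 3.2. Inequality (3.8) follows by multiplying (3.7) over $k$ and integrating.

For (c), fix $h$ and $\iota$, and put $\Psi(\lambda)=\mathbb E[\psi\prod_kp_k]\in[0,1]$. This function is Lipschitz in $\ln\lambda$. Since $g_k-r_k=\dot p_k$, the expectation in (c) equals $\dot\Psi$ almost everywhere. Now write
$$we^{-\kappa}=\int_0^1\!\!\int_0^1\mathbf 1_{\{w>a,\ e^{-\kappa}>a'\}}\,da\,da'.$$
Each set in this formula is an interval of values of $\lambda$, because $\kappa$ is nondecreasing. The integral of $\dot\Psi\,d\lambda/\lambda$ over an interval is an increment of $\Psi$, so it is at most $1$. Fubini's theorem applies because $|\dot\Psi|\le Cn$ and $\nu$ is finite. This proves (c). □

In the examples below, $\varepsilon_1,\varepsilon_2,\dots$ are independent symmetric signs and $S_k=\varepsilon_1+\dots+\varepsilon_k$. We use two classical estimates from [20, Chapter VII]:

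* If $x\to\infty$ and $x=o(n^{1/6})$, then $\mathbb P(S_n>x\sqrt n)\sim e^{-x^2/2}/(x\sqrt{2\pi})$.
* If $|j|\le n^{3/5}$ and $j$ has the parity of $n$, then $\mathbb P(S_n=j)\ge cn^{-1/2}e^{-j^2/(2n)}$.

*Proof of Theorem* 2.2 Let $a=n^{-1/3}$, let $\varphi$ be the standard normal density, and put
$$W_k=\int e^{\lambda aS_k-k\lambda^2a^2/2}\varphi(\lambda)\,d\lambda=\frac1{\sqrt{1+ka^2}}\exp\frac{a^2S_k^2}{2(1+ka^2)}.$$
Let $T=\inf\{k:W_k>e^s\}$ and $X_k=ya\varepsilon_k\mathbf 1_{\{k\le T\}}$. Then $\Delta_n(y)=\ln W_{T\wedge n}$, so $\{\Delta_n(y)>s\}=\{T\le n\}$.

Let $\mathbb P_\lambda$ be the law under which the signs are independent with mean $\tanh(\lambda a)$. A change of measure and the inequality $\ln\cosh u\ge u^2/2-u^4/12$ give
$$\mathbb E[W_T\mathbf 1_{\{T\le n\}}]\ge\int e^{-n\lambda^4a^4/12}\,\mathbb P_\lambda\big(\ln W_n>n^{1/4}\big)\varphi(\lambda)\,d\lambda.$$
For fixed $\lambda\ne0$, we have $S_n/(na)\to\lambda$ in $\mathbb P_\lambda$-probability, and hence $n^{-1/3}\ln W_n\to\lambda^2/2$. Also $na^4\to0$. So the right side tends to $1$.

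It remains to bound the overshoot. On $\{T\le n\}$, put $v=(T-1)a^2$. Since $W_{T-1}\le e^s$,
$$\frac{a^2S_{T-1}^2}{(1+v)^2}\le\frac{2s+\ln(1+v)}{1+v}\le2s+1.$$
Therefore
$$\ln W_T\le s+\frac{a^2(2|S_{T-1}|+1)}{2(1+v)}\le s+a\sqrt{2s+1}+a^2=s+o(1).$$
The two estimates together give $\mathbb P(T\le n)\ge(1-o(1))e^{-s}$. □

*Proof of Theorem* 2.3 (i) Put $c_0=\sqrt{2/(\pi e)}$ and $w_y(\lambda)=\lambda y\,e^{(1-\lambda^2y^2)/2}$. This weight increases to its maximum $1$ and then decreases, and $c_0\int_0^\infty w_y\,d\lambda/\lambda=1$. A Gaussian integration gives
$$e^{\phi_{n,y}(h)}=c_0\int_0^\infty w_y(\lambda)\cosh(\lambda M_n(h))\,e^{-\lambda^2V_n(h)/2}\,\frac{d\lambda}{\lambda}.\tag{3.9}$$

Apply Lemma 3.3 with $w=w_y$. We may take $A=1/c_0$, and condition (b) holds because $(\kappa+\kappa^2)e^{-\kappa}$ is bounded. By (2.1) and (3.8), $e^{\Delta_n(y)}\le c_0L$. For $s$ larger than an absolute constant, we use Lemma 3.1 at the level $s-\ln c_0\ge s$, with $\eta=((1+\ln A)/s)^{1/10}$. This gives
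$$\mathbb P(\Delta_n(y)>s)\le(1+Cs^{-1/10})\frac{c_0e^{-s}}{2s},$$
and $c_0/2=1/\sqrt{2\pi e}$. For the remaining bounded range of $s$, the assertion follows from $\mathbb E[c_0L]\le1$ after enlarging $C$.

(ii) Take $X_k=y\sqrt{2s/n}\,\varepsilon_k$, so that $V_n=2sy^2$. Then $\Delta_n(y)>s$ exactly when $|S_n|>x\sqrt n$, where
$$x^2=\Big(1+\frac1{2s}\Big)\big(2s+\ln(1+2s)\big)=2s+1+\ln(2s)+o(1).$$
Since $n\ge s^4$, we have $x=o(n^{1/6})$. Hence
$$\mathbb P(\Delta_n(y)>s)\sim\frac{2e^{-x^2/2}}{x\sqrt{2\pi}}\sim\frac{e^{-s}}{s\sqrt{2\pi e}}.\qquad\square$$

*Proof of Theorem* 2.4 (i) We may assume $s\ge4$. In (3.9), write $\cosh=1+(\cosh-1)$ and use $w_y\le1$ in the second part. This gives a bound that does not involve $y$:
$$e^{\phi_n^*(h)}\le1+c_0\int_0^\infty\big(\cosh(\lambda M_n(h))-1\big)e^{-\lambda^2V_n(h)/2}\,\frac{d\lambda}{\lambda}.$$
If $\langle M\rangle_n(h)=0$, the integral vanishes almost surely, and we put $w(h,\cdot)=0$. For every other $h$, split the integral at the nonrandom point $\lambda_0(h)=(s^3\langle M\rangle_n(h))^{-1/2}$, and put $w(h,\lambda)=\mathbf 1_{\{\lambda>\lambda_0(h)\}}$.

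We first check the hypotheses of the lemmas. Summing the last inequality of Lemma 3.2 over $k$ gives $\dot\kappa\ge c\kappa$. So for each $h$ and $\iota$,
$$\int_0^\infty(\kappa+\kappa^2)e^{-\kappa}\,\frac{d\lambda}{\lambda}\le\frac1c\int_0^\infty(1+z)e^{-z}\,dz,$$
which proves (b). At $\lambda_1=3(n/\langle M\rangle_n(h))^{1/2}$, some coordinate has $\tau\ge3$, and so $\kappa\ge3-\frac32>1$. Hence $\kappa\ge(\lambda/\lambda_1)^c$ for $\lambda\ge\lambda_1$. It follows that
$$\nu(\Theta)\le A:=\ln\big(3\sqrt{ns^3}\big)+C.$$

Let $R$ be the $\mu_n$-average of the integral over $(0,\lambda_0(h)]$. By Lemma 3.3,
$$e^{\Delta_n^*}\le1+R+c_0L.$$
By (3.7), $\mathbb E[\cosh(\lambda M_n)e^{-\lambda^2V_n/2}]\le1$. Since $\mathbb EV_n=\langle M\rangle_n$,
$$\mathbb E\big[(\cosh(\lambda M_n)-1)e^{-\lambda^2V_n/2}\big]\le1-\mathbb Ee^{-\lambda^2V_n/2}\le\lambda^2\langle M\rangle_n/2.$$
Thus $\mathbb ER\le s^{-3}$, and $\mathbb P(R>e^s/s)\le e^{-s}/s^2$. Therefore
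$$\mathbb P(\Delta_n^*>s)\le\frac{e^{-s}}{s^2}+\mathbb P\big(L>c_0^{-1}(1-2/s)e^s\big).$$

The last threshold is at least $e^s$. Choose $\eta$ small in terms of $\gamma$. Since $1+\ln A\le C(\ln\ln(16n)+\ln s)$, the condition $s\ge\eta^{-10}(1+\ln A)$ holds once $C_\gamma$ is large enough. Lemma 3.1 then gives
$$\mathbb P(\Delta_n^*>s)\le\frac{e^{-s}}{s^2}+\frac{1+C\eta}{1-2/s}\,\frac{c_0e^{-s}}{2s}.$$
After enlarging $C_\gamma$ again, this is the required bound.

(ii) Let $\mu_n$ be uniform on $\{1,\dots,N\}$, and let all the $X_k(h)$ be independent symmetric signs. As $N\to\infty$, the law of large numbers gives $e^{\Delta_n^*}\to\mathbb Ee^{I(S_n^2/n)}$ in probability. For $|z|>1$ we have $e^{I(z^2)}=e^{(z^2-1)/2}/|z|$. So for large $n$,
$$\mathbb Ee^{I(S_n^2/n)}\ge c\sum_{\substack{\sqrt n<j\le n^{3/5}\\ j\equiv n\ (\mathrm{mod}\ 2)}}\frac1j\ge c\ln n.$$
It suffices to take $N$ large. □

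*Proof of Theorem* 2.5 Part (i) follows from Theorems 2.1, 2.3(i) and 2.4(i) by a union bound.

For (ii), note that the series still diverges when a fixed positive constant is added to every $s_n$. Increasing this constant along sufficiently long consecutive blocks, we find numbers $s_n'\ge s_n$ such that
$$s_n'-s_n\to\infty,\qquad\sum_n(s_n')^{-\vartheta}e^{-s_n'}=\infty.$$
The indices with $s_n'>n^{1/4}$ contribute a finite amount. So the series also diverges over $G=\{n:s_n'\le n^{1/4}\}$.

Take $\mathbb H=\{1,2,\dots\}$, and let $\mu_n$ be the point mass at $n$. Let $Z_k=(\varepsilon_k(h))_{h\ge1}$, where all the signs are independent. For $h\notin G$, put $X_k(h)=0$. For $h\in G$, build $(X_k(h))_{k\ge1}$ from the signs $(\varepsilon_k(h))_{k\ge1}$, with horizon $h$ and level $s_h'$. If $\vartheta=0$, use the construction in the proof of Theorem 2.2. If $\vartheta=1$, use the one in the proof of Theorem 2.3(ii), which gives i.i.d. observations.

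The events $\{\Delta_n(y)>s_n'\}$, $n\in G$, depend on disjoint sets of signs, so they are independent. For large $n$, their probabilities are at least $c(s_n')^{-\vartheta}e^{-s_n'}$. By the second Borel-Cantelli lemma, infinitely many of them occur almost surely. □
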